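# A Short Proof of the Policy Switching Guarantee for Stochastic-Duration Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy switching schedules concurrent experiments by simulating several candidate policies at each decision epoch and acting on the one that looks best. Azimi, Fern and Fern proved that, with $\epsilon$-accurate estimates and $t$ epochs to go, it loses at most $2t\epsilon$ against the best current candidate, even if the candidates change over time. This paper gives a simpler proof with the same hypotheses and constant. We compare the scheduler that stops switching after $k$ epochs with the one that stops after $k-1$. They differ in a single choice between two candidates, which costs at most $2\epsilon$. No value recursion or induction over states is needed. We also give a short, complete proof of the same authors' offline scheduling theorem.

## 1 Introduction

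We consider the problem of deciding when to start costly experiments that have random durations and must finish by a deadline. Waiting lets each experiment be chosen with more results in hand, while running experiments in parallel helps to meet the deadline. Azimi et al. [1] formalized this trade-off for Bayesian optimization and proposed offline and online schedulers. Their main method extends the policy switching of Chang et al. [5] from a fixed policy library to a policy generator. Its guarantee, Theorem 2 of [1], is the main theorem that we reprove.

The proof in [1] is the only one we know for the theorem in this generality. It is an induction on the number of remaining epochs, over all states and base policies. It uses one value recursion for the base policies and another for the switching policy, and combines them in a six-step chain that moves a maximum through an expectation. Our proof uses one comparison between two candidates, summed over the epochs.

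The ingredients are not new. Telescoping over hybrid policies is a standard device, closely related to the performance difference lemma of Kakade and Langford [7]. It appears explicitly in Ross et al. [8, Theorem 2.2] and recently in Huh [6], in both cases to compare two fixed policies. The closest idea is the fortified rollout algorithm of Bertsekas et al. [4] (see also [3, Section 3]). It keeps the best complete plan found so far, and so the cost of the retained plan never increases in a deterministic problem with exact evaluations. Our contribution is to end each hybrid with the retained policy, which is random, and so carry that reasoning over to stochastic durations and inexact estimates.

Section 3 gives the idea. Sections 4 and 5 state the offline and online theorems, numbered as in [1]. Their proofs, in Appendix A, are independent of each other and invoke no result from [1] or elsewhere.

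## 2 Problem Setup

There are $n$ experiments, $l$ labs and a time horizon $h$. Durations are i.i.d. with density $p_d$ and distribution function $P_d$, and experiments are never interrupted. The *cumulative prior experiments* (CPE) of an execution is the sum, over its experiments $e$, of the number of experiments completed before $e$ started.

An online scheduler acts at discrete decision epochs. The state $s$ records the number of completed experiments and the elapsed times of the running ones. A *base policy* $\rho$ decides how many experiments to start, given $s$ and the number $t$ of epochs to go. Its *value* $C_t^\rho(s)$ is the expected CPE of following $\rho$ from there to the end. An execution that finishes early is padded with idle epochs.

The value may be taken to include or exclude the contribution of experiments already started, since that contribution is the same for every $\rho$. Any simulations run by the scheduler use their own randomness. Hence, given the past and the simulation outcomes so far, committing to $\rho$ rather than $\rho'$ changes the expected CPE by $C_t^\rho(s)-C_t^{\rho'}(s)$. This is the only property of the model that the main proof uses.

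## 3 Overview of General Approach

The switching rule ranks each candidate by its value if followed to the end. The scheduler, however, may abandon its choice one epoch later. A proof has to bridge this mismatch.

The usual hybrid runs the scheduler for $k$ epochs and then reverts to a fixed comparison policy $\pi'$. This leads to the value of one decision of the selected policy followed by $\pi'$, which the switching rule never estimates. Moreover, $\pi'$ may no longer be a candidate.

We instead let the $k$-th hybrid keep whichever policy it selected at epoch $k$. Two consecutive hybrids then share their past, and each commits to the end to one candidate of the same epoch. This is exactly the comparison that the switching rule makes.

## 4 Offline Scheduling

A *staged schedule* $\langle(n_i,d_i)\rangle_{i=1}^N$ starts $n_i$ experiments in stage $i$ and allots them time $d_i$, where $1\le n_i\le l$ and $\sum_i d_i\le h$. As in Algorithm 1 of [1], schedules run all the experiments, so $\sum_i n_i=n$ and $\lceil n/l\rceil\le N\le n$. A schedule is *uniform* if its stage sizes differ by at most one. It is *$p$-safe* if the probability $\prod_i P_d(d_i)^{n_i}$ that every experiment finishes in its allotted time is at least $p$.

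A uniform schedule has $N'=n\bmod N$ stages of size $n'=\lfloor n/N\rfloor+1$ and $N-N'$ stages of size $n'-1$. The routine *MaxProbUniform* gives each large stage a duration $d'$ and divides the remaining time equally among the small stages. It chooses $d'$ to maximize

$$
P_d(d')^{N'n'}\;P_d\!\left(\frac{h-N'd'}{N-N'}\right)^{(N-N')(n'-1)}. \tag{1}
$$

If $N'=0$, the first factor is absent and every duration is $h/N$. Algorithm 1 of [1] calls this routine for $N=\lceil n/l\rceil,\lceil n/l\rceil+1,\dots$. It stops when the result is not $p$-safe or $N$ exceeds $n$, and returns the last $p$-safe schedule found.

**Theorem 1.** *If $p_d$ is log-concave and some uniform schedule is $p$-safe, then Algorithm 1 returns a $p$-safe uniform schedule with the largest possible number of stages.*

The averaging step in our proof is that of [1, Lemma 1]. We add a justification for stopping at the first failure, which [1] leaves implicit.

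## 5 Online Scheduling

**Policy Switching.** A *policy generator* supplies a finite set $\Pi(s,t)$ of base policies. The switching policy $\bar\pi$ also remembers an *incumbent* base policy $\pi$, which is initially arbitrary. At each epoch the *candidates* are the members of $\Pi(s,t)\cup\{\pi\}$. The switching policy selects a candidate with the highest estimated value, executes that candidate's decision, and makes it the new incumbent. We write $C_t^{\bar\pi}(s,\pi)$ for the resulting expected CPE. Estimates are *$\epsilon$-accurate* if they always lie within $\epsilon$ of the true values.

**Theorem 2.** *For every policy generator $\Pi$, state $s$, number of epochs $t$ and incumbent $\pi$, switching with $\epsilon$-accurate estimates satisfies*

$$
C_t^{\bar\pi}(s,\pi)\;\ge\;\max_{\pi'\in\Pi(s,t)\cup\{\pi\}}C_t^{\pi'}(s)-2t\epsilon .
$$

**Random Errors.** The proof also shows where the loss arises. Fix an initial candidate $\pi_0$. Let $\pi_k$ be the policy selected at the $k$-th epoch, and let $e_k$ be the largest absolute estimation error among that epoch's candidates.

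**Corollary 1.** *With no assumption on the accuracy of the estimates,*

$$
C_t^{\bar\pi}(s,\pi)\;\ge\;C_t^{\pi_0}(s)-2\,E\Big[\sum_{k:\ \pi_k\ne\pi_{k-1}}e_k\Big].
$$

Thus errors are charged only at epochs where the policy changes. The bound also applies directly to Monte Carlo estimates, which may occasionally miss by more than $\epsilon$.

## 6 Summary and Future Work

The policy switching guarantee follows by allowing one more epoch of switching at a time, at a cost of at most $2\epsilon$ each. Nothing specific to CPE enters the argument, so it applies to any bounded finite-horizon objective whose policy values can be estimated. It would be useful to bound the expected number of switches for the generator used in [1]. By Corollary 1, such a bound could make the guarantee independent of how finely time is divided into epochs.

## A Proofs

**Theorem 1.** *If $p_d$ is log-concave and some uniform schedule is $p$-safe, then Algorithm 1 returns a $p$-safe uniform schedule with the largest possible number of stages.*

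*Proof.* We first recall why $\log P_d$ is concave, a standard fact [2]. On the interior of the support of $p_d$,

$$
\frac{P_d(x)}{p_d(x)}=\int_0^\infty\frac{p_d(x-u)}{p_d(x)}\,du ,
$$

and each integrand is nondecreasing in $x$ by log-concavity. So $(\log P_d)'=p_d/P_d$ is nonnegative and nonincreasing there. Since $P_d$ is continuous, equal to $0$ left of the support and equal to $1$ right of it, $\log P_d$ is concave.

Take any uniform $N$-stage schedule. Lengthen a stage so that the durations sum to $h$, and then replace the durations of equal-sized stages by their mean. By monotonicity and Jensen's inequality, neither step lowers $\prod_iP_d(d_i)^{n_i}$. The resulting probability has the form (1), so *MaxProbUniform* finds a $p$-safe uniform $N$-stage schedule whenever one exists.

Now take a $p$-safe uniform schedule with $N+1$ stages, where $N\ge\lceil n/l\rceil$. Delete a stage of shortest duration, and hand its experiments, one at a time, to a currently smallest remaining stage. The sizes continue to differ by at most one, so they end up at most $\lceil n/N\rceil\le l$. No experiment is allotted less time than before, so this $N$-stage schedule is $p$-safe. The stage counts that admit a $p$-safe uniform schedule therefore form an interval starting at $\lceil n/l\rceil$, and the algorithm returns its last member. $\square$

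**Theorem 2.** *With $\epsilon$-accurate estimates, $C_t^{\bar\pi}(s,\pi)\ge C_t^{\pi'}(s)-2t\epsilon$ for every $\pi'\in\Pi(s,t)\cup\{\pi\}$.*

*Proof.* Put $\pi_0=\pi'$, and let $\pi_k$ be the policy that $\bar\pi$ selects at its $k$-th epoch. Let $V_k$ be the expected CPE of scheduler $k$, which runs $\bar\pi$ for $k$ epochs and then follows $\pi_k$ to the end. Thus $V_0=C_t^{\pi'}(s)$ and $V_t=C_t^{\bar\pi}(s,\pi)$.

Schedulers $k$ and $k-1$ agree until epoch $k$ begins, say in state $s_k$. From then on, one follows $\pi_k$ and the other follows $\pi_{k-1}$. Both policies are candidates at epoch $k$, and $\pi_k$ has the highest estimate. Each estimate is off by at most $\epsilon$, so

$$
V_k-V_{k-1}=E\big[\,C_{t-k+1}^{\pi_k}(s_k)-C_{t-k+1}^{\pi_{k-1}}(s_k)\,\big]\;\ge\;-2\epsilon. \tag{2}
$$

Summing over $k=1,\dots,t$ gives the theorem. $\square$

**Corollary 1.** *For arbitrary estimates, $C_t^{\bar\pi}(s,\pi)\ge C_t^{\pi_0}(s)-2E\big[\sum_{k:\,\pi_k\ne\pi_{k-1}}e_k\big]$.*

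*Proof.* The equality in (2) does not use accuracy. The difference inside the expectation is zero if $\pi_k=\pi_{k-1}$, and at least $-2e_k$ otherwise. Sum over $k$. $\square$
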